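# Near-Optimal Sparse Projections in Function Space: Easy for Matérn Kernels, Hard for the Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods stay affordable by replacing long expansions with short ones. Their guarantees rarely compare the result with the best short expansion, because kernel dictionaries are too ill-conditioned for the theory of sparse approximation. We show that the feasibility of this comparison depends on the smoothness of the kernel. For every Matérn kernel of non-integer order in fixed dimension, inserting a bounded block of centers and then pruning reaches the risk of the best $k$-term expansion with $O(k)$ terms, in polynomial time. The result holds for every smooth, strongly convex risk and assumes nothing about the centers or the weights. A streaming version stores $O(k)$ points at all times. For the Gaussian kernel, and for analytic kernels in general, such a guarantee is NP-hard to achieve already in the plane. In three dimensions, even an almost polynomial excess in model order is out of reach unless NP has quasi-polynomial algorithms.

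## 1. Introduction

A function learned in a reproducing kernel Hilbert space (RKHS) is a weighted sum of kernels centered at data points. The number of terms, called the model order, sets the cost of storing and evaluating it. This number is generally as large as the training set. Many methods therefore shorten the sum, during or after training (Burges, 1996; Vincent and Bengio, 2002; Zhu and Hastie, 2005; Wang et al., 2012).

Koppel, Warnell, Stump and Ribeiro (2016) set two goals for such a method. It should find a function that is optimal among sparse expansions, and it should get there through iterates that are themselves sparse. Their algorithm, POLK, follows each stochastic gradient step with greedy pruning. Their analysis compares the iterates with the unconstrained optimum and bounds the model order by a covering number of the domain. It does not compare them with the best sparse model.

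This paper makes that comparison. Let $R$ be a risk functional on the RKHS of a kernel $\kappa$, and let $X$ be a set of $N$ candidate centers, such as the training inputs. The benchmark is

$$R_k(X)=\min\Big\{R(g):\ g=\sum_{j=1}^k w_j\,\kappa(z_j,\cdot),\ z_j\in X,\ w_j\in\mathbb R\Big\}.\tag{1}$$

Exhaustive search examines about $N^k$ dictionaries. We ask whether a polynomial-time method can reach $R_k(X)$ while its model order stays proportional to $k$.

### 1.1 Context

Two obstacles separate (1) from existing theory.

1. For a general dictionary the problem is NP-hard (Natarajan, 1995), and it remains hard when many more than $k$ terms are allowed (Arora et al., 1997; Foster et al., 2015). A positive result must use the geometry of the kernel.

2. The usual conditions for tractability fail. Forward selection is governed by a submodularity ratio (Das and Kempe, 2011). Exchange methods are governed by a restricted condition number (Shalev-Shwartz et al., 2010; Axiotis and Sviridenko, 2021). Two nearby centers make both quantities arbitrarily bad.

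Guarantees for kernel dictionaries have accordingly taken other forms. Nyström bounds tie the model order to the spectrum of the kernel (Della Vecchia et al., 2020). Rates for greedy interpolation (Santin et al., 2023) and for freely placed centers (DeVore and Ron, 2010) are worst-case rates over smoothness classes. POLK has finite model order when it converges to a neighborhood of the optimum, and no bound on the model order when it converges exactly.

Closer to (1), Das and Kempe (2008) solve subset selection exactly for the exponential kernel on a line. Kelner et al. (2023) handle covariance matrices with few outlying eigenvalues by adding sparse combinations of features to the dictionary. They ask which other natural ill-conditioned families admit such dictionaries.

### 1.2 Contributions

Our main structural result concerns kernels of finite, non-integer smoothness. Among any $k$ centers there is a block of bounded size that delivers an $\Omega(1/k)$ fraction of their joint benefit, whatever dictionary is already in use (Theorem 1). We derive this from Fefferman's finiteness principle for Whitney's extension problem. The same inequality implies that an oversized dictionary always contains a center that is cheap to delete.

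Section 3 turns these two facts into an exchange algorithm. Section 4 shows that it converges linearly to risk at most $R_k(X)$, with a model order $O(k)$ that depends neither on $N$ nor on the accuracy (Theorem 2). On a stream, it competes with the best $k$-term model on $N$ random centers after polynomially many samples, while storing $O(k)$ points (Theorem 3).

Section 5 shows that the Gaussian kernel admits no comparable algorithm, even in two dimensions (Theorem 4). The hardness of general dictionaries does not imply this, since the dictionary here is determined by $N$ points in the plane. Section 6 lists the cases left open.

## 2. Sparse Risk Minimization in Reproducing Kernel Hilbert Spaces

### 2.1 Kernels

Fix the dimension $p$. We consider kernels

$$\kappa(x,x')=\int_{\mathbb R^p} e^{i\xi\cdot(x-x')}\,\hat\kappa(\xi)\,d\xi,$$

where $\hat\kappa$ is an even probability density, and distinguish two classes.

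- The kernel is *Sobolev of order* $\nu>0$ if $\hat\kappa(\xi)(1+|\xi|^2)^{s}$ lies between two positive constants, where $s=\nu+p/2$. Its RKHS is the Sobolev space $H^s(\mathbb R^p)$, with an equivalent norm. The Matérn kernel of order $\nu$ is an example. The common choices are $\nu=1/2$ (the Laplace kernel), $3/2$ and $5/2$.
- The kernel is *analytic* if $\hat\kappa$ is bounded below by a positive constant near the origin and $\int e^{c|\xi|}\hat\kappa(\xi)\,d\xi<\infty$ for some $c>0$. The Gaussian and rational quadratic kernels are examples.

Kernels in both classes are strictly positive definite. Write $\mathcal H$ for the RKHS and $\|\cdot\|$ for its norm. For a finite set $S$, let $\mathcal H_S=\operatorname{span}\{\kappa(x,\cdot):x\in S\}$, and let $P_S$ be the orthogonal projection onto $\mathcal H_S$. The function $P_SF$ has the least norm among all functions that agree with $F$ on $S$. It is computed from the values of $F$ on $S$.

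### 2.2 Risks

We assume that $R:\mathcal H\to\mathbb R$ is differentiable and that, for some $0<\lambda\le L$ and all $f,u\in\mathcal H$,

$$\frac\lambda2\|u\|^2\le R(f+u)-R(f)-\langle\nabla R(f),u\rangle\le\frac L2\|u\|^2.\tag{2}$$

This condition is stated in the norm of $\mathcal H$. It places no restriction on the conditioning of any kernel matrix.

**Example 1 (Sparse projection).** Let $f^\circ\in\mathcal H_X$ and $R(f)=\frac12\|f-f^\circ\|^2$, so that $\lambda=L=1$. We write $\operatorname{err}_k(f^\circ)$ for the distance from $f^\circ$ to the expansions with at most $k$ centers in $X$.

**Example 2 (Supervised learning).** Let $R(f)=\mathbb E\,\ell(f(x),y)+\frac\lambda2\|f\|^2$, with $R(0)$ finite. Suppose $\ell$ is convex in its first argument, with a derivative $\ell'$ that is bounded by $C_\ell$ and is $L_\ell$-Lipschitz. Then (2) holds with $L=\lambda+L_\ell$. This covers kernel logistic regression, with either expected or empirical risk.

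## 3. Algorithm Development

### 3.1 Block Insertion and Pruning

A single center can look useless although it belongs to an excellent dictionary. For $F=\kappa(x,\cdot)-\kappa(x',\cdot)$, either center alone captures the fraction $(1-\kappa(x,x'))/2$ of $\|F\|^2$. This fraction tends to zero as $x'\to x$. We therefore insert centers in blocks of at most $b$, and then restore a fixed budget $M$.

**Algorithm 1: Swap.** The inputs are a dictionary $S$ with $|S|\le M$, a function $f\in\mathcal H_S$, a gradient estimate $v$, and a block $T$ with $|T|\le b$.

1. Set $h=P_{S\cup T}(f-v/L)$, $u=h$ and $S'=S\cup T$.
2. While $|S'|>M$, remove from $S'$ a point $x$ that minimizes $\|u-P_{S'\setminus\{x\}}u\|$, and project $u$ onto the reduced dictionary.
3. Return $u$, $S'$ and the score $V(T)=\|h-f\|^2-2\|h-u\|^2$.

Step 2 is the destructive matching pursuit rule used in POLK, stopped at a fixed model order. The procedure needs $v$ only through its values on $S\cup T$. It takes $O(bM^3)$ arithmetic operations when $M\ge b$.

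### 3.2 Descent at Fixed Model Order

**Algorithm 2: Block exchange.** Start from $f_0=0$ and $S_0=\emptyset$. In round $t$, run Swap on each block offered. If the largest score is positive, adopt that output as $(f_{t+1},S_{t+1})$. Otherwise keep $(f_t,S_t)$.

- In *batch mode*, the blocks are all subsets of $X$ with at most $b$ points, and $v_t=\nabla R(f_t)$.
- In *streaming mode*, for Example 2 with i.i.d. data, the only block $T_t$ consists of the next $b$ inputs. The following $B_t$ samples give
$$v_t=\lambda f_t+\frac1{B_t}\sum_{i=1}^{B_t}\ell'(f_t(x_i),y_i)\,\kappa(x_i,\cdot).$$

In streaming mode the values of $v_t$ on $S_t\cup T_t$ are running sums, so each sample can be discarded after use. The algorithm stores $M+b+1$ points and $O(M^2)$ numbers.

## 4. Convergence Analysis

In this section $\kappa$ is a Sobolev kernel of non-integer order $\nu$, and

$$m=\lfloor\nu\rfloor,\qquad b=2^{\binom{p+m}{p}}.$$

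In particular, $b=2$ for the Laplace kernel.

### 4.1 Bounded Blocks Suffice

**Theorem 1.** *There is a constant $\Gamma\ge1$, depending only on $\kappa$, such that for all $F\in\mathcal H$ and all finite $S,Z\subset\mathbb R^p$ with $Z\neq\emptyset$,*

$$\|P_{S\cup Z}F\|^2\le\Gamma\,|Z|\max_{T\subseteq Z,\ |T|\le b}\|P_{S\cup T}F\|^2.\tag{3}$$

**Proof.** See Appendix B. ∎

The factor $|Z|$ is needed even for an orthonormal dictionary. Thus, once blocks are allowed, a Sobolev dictionary loses only a constant factor against the orthonormal case. The points may cluster at any number of scales or lie close to curves, and $S$ may be arbitrarily large.

Take $S=\emptyset$ and choose an orthonormal basis of each $\mathcal H_T$ with $T\subseteq X$ and $|T|\le b$. By (3), every nonzero $k$-term expansion on $X$ has correlation at least $(\Gamma bk)^{-1/2}$ with one of these $O(N^b)$ functions. These kernel matrices therefore form a family of the kind sought in Question 2.2 of Kelner et al. (2023).

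### 4.2 Iterate Convergence

Given $k\ge1$, set

$$M=\big\lceil 768\,(L/\lambda)^2\,\Gamma^2b^3k\big\rceil,\qquad \rho=\frac{\lambda}{8L\Gamma k}.\tag{4}$$

**Theorem 2.** *Let $R$ satisfy (2), and let $X$ be any nonempty finite set. In batch mode, every iterate of Algorithm 2 has model order at most $M$, and*

$$R(f_t)-R_k(X)\le(1-\rho)^t\big(R(0)-R_k(X)\big).$$

**Proof.** See Appendix C. ∎

For sparse projection, $O(k\log(1/\epsilon))$ rounds of $O(N^b)$ swaps give an expansion with $O(k)$ terms such that

$$\|f_t-f^\circ\|^2\le\operatorname{err}_k(f^\circ)^2+\epsilon\|f^\circ\|^2.\tag{5}$$

The optimal error appears with constant one, and $\epsilon$ affects only the running time.

For the streaming result, let $R_{k,N}$ be the expectation of $R_k(X)$ when $X$ consists of $N$ independent inputs. This benchmark chooses its centers and weights with full knowledge of $R$.

**Theorem 3.** *Run Algorithm 2 in streaming mode for Example 2. If $B_t=B$ for all $t$, then for every $N\ge b$,*

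$$\mathbb E R(f_t)-R_{k,N}\le(1-\rho N^{-b})^t\big(R(0)-R_{k,N}\big)+\frac{40\,\Gamma kN^bC_\ell^2}{\lambda B}.$$

*If instead $\sum_t1/B_t<\infty$, then $R(f_t)$ converges almost surely. Its limit is at most the infimum of $R$ over $k$-term expansions centered in the support of the input distribution.*

**Proof.** See Appendix C. ∎

The algorithm does not use $N$. The number of samples needed to come within $\epsilon$ of $R_{k,N}$ is polynomial in $k$, $N$ and $1/\epsilon$.

**Remark 1 (Sparse optima).** Suppose the minimizer $f^*$ of $R$ has $k$ terms centered in the support. Theorem 3 and strong convexity then give $f_t\to f^*$ almost surely, at bounded model order. Koppel et al. (2016) anticipated this behavior for POLK in a remark.

**Remark 2 (Finite precision).** For rational inputs, (5) is attained in polynomial bit complexity whenever $\kappa$ can be evaluated in time polynomial in the input length and the number of digits. Half-integer Matérn kernels qualify. Indeed, points separated by $\delta\le1$ have a kernel matrix with least eigenvalue at least $c\delta^{2\nu}$ (Wendland, 2005, Chapter 12). Rounding its entries to polynomially many digits therefore changes the norms of all expansions and interpolants by a factor exponentially close to one. This preserves (3), with $2\Gamma$, for $F$ vanishing on $S$, and hence for all $F$ as in Appendix B. With the rounded matrix, every iterate is an exactly computable rational projection of $f^\circ$.

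## 5. Hardness for Analytic Kernels

Consider the following decision form of Example 1. The input consists of $N$ rational points $X$, rational weights defining $f^\circ\in\mathcal H_X$, an integer $k$, and a rational $\epsilon>0$. The problem $\mathrm{Gap}(a)$ is to distinguish

$$\operatorname{err}_k(f^\circ)\le\epsilon\qquad\text{from}\qquad\operatorname{err}_{ak}(f^\circ)>2^N\epsilon.$$

For half-integer Matérn kernels, Theorem 2 and Remark 2 solve it in polynomial time with constant $a$.

**Theorem 4.** *Let $\kappa$ be an analytic kernel on $\mathbb R^p$.*

*(i) If $p\ge2$, there is $c>0$ such that $\mathrm{Gap}(c\log N)$ is NP-hard.*

*(ii) If $p\ge3$ and $0<\gamma<1$, no polynomial-time algorithm solves $\mathrm{Gap}(2^{(\log N)^{1-\gamma}})$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

**Proof.** See Appendix D. ∎

Constant overhead is thus unattainable even when the error may exceed the optimum by an exponential factor. Table 1 summarizes the results.

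**Table 1.** Model order for matching the best $k$-term projection in polynomial time.

| Kernel | Dimension | Model order |
|---|---|---|
| Sobolev, non-integer order | any fixed $p$ | $O(k)$ suffices |
| Analytic | $p\ge2$ | $ck\log N$ is NP-hard to attain |
| Analytic | $p\ge3$ | $k\,2^{(\log N)^{1-\gamma}}$ is quasi-NP-hard to attain |

## 6. Discussion

For the usual Matérn kernels, both goals of parsimonious learning can be met. The risk of the best sparse model is reached efficiently, along a path whose model order is a constant multiple of that model's. Ill-conditioning is no obstruction, because finite smoothness allows functions to be cut off and glued together. An analytic kernel on a tight cluster behaves like polynomials of high degree, and their dependencies can encode hard combinatorial problems.

These are worst-case theoretical results, and we report no experiments. The block size grows very quickly with $p$ and $\nu$ once $\nu>1$, the constant $\Gamma$ is not explicit, and the model order contains the factor $(L/\lambda)^2$. The hard instances are exponentially tight clusters and require polynomially many digits of accuracy. They do not predict the behavior of Gaussian pruning at coarse accuracy.

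We have not settled Sobolev kernels of integer order, analytic kernels on the line, or nonsmooth losses such as the hinge.

## Appendix A. Auxiliary Results

In Appendices A and B, $C$ denotes constants that depend only on $\kappa$. Let $C^\nu$ be the space of functions whose derivatives up to order $m$ are bounded, with those of order $m$ being $(\nu-m)$-Hölder. The Sobolev embedding gives $\|G\|_{C^\nu}\le C\|G\|$. Write $J_zG$ for the Taylor polynomial of $G$ of degree $m$ at $z$.

A set $\sigma$ of polynomials of degree at most $m$ is *Whitney convex at $z$ with constant $A$* if it is closed, convex and symmetric, and has the following property. Whenever $P\in\sigma$, $\deg Q\le m$ and $0<\delta\le1$ satisfy

$$|\partial^\beta P(z)|\le\delta^{\nu-|\beta|},\qquad|\partial^\beta Q(z)|\le\delta^{-|\beta|}\qquad(|\beta|\le m),$$

we have $J_z(PQ)\in A\sigma$.

**Finiteness principle** (Fefferman, 2005; in this form and with this value of $b$, Shvartsman, 2008, Theorems 1.5 and 1.6). *For each $z$ in a finite set $Z$, let $P_z$ be a polynomial of degree at most $m$, and let $\sigma(z)$ be Whitney convex at $z$ with constant $A$. Suppose that every $T\subseteq Z$ with $|T|\le b$ admits $U_T$ with $\|U_T\|_{C^\nu}\le1$ and $J_zU_T\in P_z+\sigma(z)$ for all $z\in T$. Then some $U$ satisfies $\|U\|_{C^\nu}\le A'$ and $J_zU\in P_z+A'\sigma(z)$ for all $z\in Z$. The constant $A'$ depends only on $A$, $m$ and $p$.*

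The cited statement has $m\ge1$. For $m=0$ we need only $\sigma(z)=\{0\}$, which is the classical extension theorem for bounded Hölder functions.

Let $n=\lfloor s\rfloor+1$ and $\delta_l=2^{-l}$. For $0<\delta\le1$, define

$$|U|_\delta^2=\sum_{|\beta|\le n}\delta^{2|\beta|-2s}\|\partial^\beta U\|_{L^2}^2\ \asymp\ \delta^{-2s}\int(1+\delta^2|\xi|^2)^n|\hat U(\xi)|^2\,d\xi.$$

**Lemma 1.** $\big\|\sum_{l\ge0}U_l\big\|^2\le C\sum_{l\ge0}|U_l|_{\delta_l}^2$.

**Proof.** Since $0<s<n$, splitting the sum at $\delta_l|\xi|=1$ gives

$$\sum_{l\ge0}\delta_l^{2s}(1+\delta_l^2|\xi|^2)^{-n}\le C(1+|\xi|^2)^{-s}.$$

Apply Cauchy–Schwarz to $\sum_l\hat U_l(\xi)$ with these weights and integrate. ∎

Let $G^\delta$ be obtained by restricting $\hat G$ to $|\xi|\le1/\delta$. A *$\delta$-bump at $z$* is a smooth function $\theta$ supported in the ball $B(z,4\delta)$, with $|\partial^\beta\theta|\le C\delta^{-|\beta|}$ for $|\beta|\le n$.

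**Lemma 2.** *Let $\theta$ be a $\delta$-bump at $z$. If $\|G\|\le1$ and $|\partial^\beta G(z)|\le\delta^{\nu-|\beta|}$ for $|\beta|\le m$, then $|\theta G^\delta|_\delta\le C$ and $\|\theta G\|\le C$.*

**Proof.** Because $m<\nu<m+1$, Cauchy–Schwarz in the Fourier domain gives

$$\|\partial^\beta(G-G^\delta)\|_\infty\le C\delta^{\nu-|\beta|}\quad(|\beta|\le m),\qquad\|\partial^\beta G^\delta\|_\infty\le C\delta^{\nu-|\beta|}\quad(m<|\beta|\le n).$$

By the hypothesis and Taylor's theorem, $|\partial^\beta G^\delta|\le C\delta^{\nu-|\beta|}$ on $B(z,4\delta)$ for all $|\beta|\le n$. The product rule and $s=\nu+p/2$ give $|\theta G^\delta|_\delta\le C$. Hence also $\|\theta G^\delta\|\le C$.

Now consider the norm $\big(\int(\delta^{-2}+|\xi|^2)^s|\hat U|^2\big)^{1/2}$. Functions with bounded derivatives up to order $n$ are multipliers of $H^s$. By rescaling, multiplication by $\theta$ is therefore bounded in this norm, uniformly in $\delta$. The norm dominates the $H^s$ norm, and the two are comparable on $G-G^\delta$. Thus $\|\theta(G-G^\delta)\|\le C$. ∎

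## Appendix B. Proof of Theorem 1

For any $T$ we have

$$\|P_{S\cup T}F\|^2=\|P_SF\|^2+\|P_{S\cup T}(F-P_SF)\|^2.$$

Since $\Gamma|Z|\ge1$, it suffices to treat $F$ in $\mathcal H_0=\{G\in\mathcal H:G|_S=0\}$. By homogeneity, assume that $\|P_{S\cup T}F\|\le1$ for all $T\subseteq Z$ with $|T|\le b$. We construct $W\in\mathcal H_0$ with $W=F$ on $Z$ and $\|W\|^2\le C|Z|$. This proves (3), because $P_{S\cup Z}F=P_{S\cup Z}W$.

**Step 1: one interpolant per point.** For $z\in Z$, let

$$\sigma(z)=\{J_zG:\ G\in\mathcal H_0,\ G(z)=0,\ \|G\|\le1\}.$$

This set is convex and symmetric, and it is closed by weak compactness. To check Whitney convexity, take $P=J_zG$, $Q$ and $\delta$ as in the definition. Multiplying $Q$ by a cutoff at scale $\delta$ that equals one near $z$ gives a $\delta$-bump $\theta$. Then $\theta G$ vanishes on $S\cup\{z\}$ and has Taylor polynomial $J_z(PQ)$. Its norm is at most $C$ by Lemma 2.

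Put $F_z=P_{S\cup\{z\}}F$. If $z\in T$ and $|T|\le b$, the function $P_{S\cup T}F-F_z$ vanishes on $S\cup\{z\}$. It has norm at most one, being orthogonal to $F_z$. Hence $J_zP_{S\cup T}F\in J_zF_z+\sigma(z)$.

Divide by the constant in the Sobolev embedding and apply the finiteness principle. We obtain $U$ with $\|U\|_{C^\nu}\le C$ and $J_zU\in J_zF_z+C\sigma(z)$ for all $z\in Z$. Consequently there are functions $G_z$ with

$$G_z\in\mathcal H_0,\qquad G_z(z)=F(z),\qquad\|G_z\|\le C,\qquad J_zG_z=J_zU.$$

The function $U-G_{z'}$ is bounded in $C^\nu$, and its Taylor polynomial at $z'$ is zero. It follows that

$$|\partial^\beta(G_z-G_{z'})(z)|\le C|z-z'|^{\nu-|\beta|}\qquad(z,z'\in Z,\ |\beta|\le m).\tag{6}$$

**Step 2: partitions of unity.** Choose nested sets $Z_0\subseteq Z_1\subseteq\cdots\subseteq Z$, where $Z_l$ is maximal with pairwise distances at least $\delta_l$. For $z\in Z_l$, choose nonnegative $\delta_l$-bumps $\theta_{l,z}$ at $z$ whose sum $\Theta_l$ is at most one and equals one on $\bigcup_{z\in Z_l}B(z,3\delta_l)$. For instance, take $\chi_z\prod_{z'\text{ earlier}}(1-\chi_{z'})$, where the $\chi_z$ are standard cutoffs of these balls. At each level the supports have bounded overlap. Put $\theta_{l,z}=0$ for $z\notin Z_l$.

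Every point of $Z$ is within $\delta_l$ of $Z_l$, so $\Theta_l=1$ on the support of $\Theta_{l+1}$. Define

$$\pi_{0,z}=\theta_{0,z},\qquad\pi_{l+1,z}=\theta_{l+1,z}+(1-\Theta_{l+1})\pi_{l,z}.$$

These functions are nonnegative, and $\sum_z\pi_{l,z}\le1$. Also $\pi_{l,z}=\theta_{l,z}$ wherever $\Theta_l=1$. Therefore

$$\pi_{l+1,z}-\pi_{l,z}=\Theta_l\,\theta_{l+1,z}-\Theta_{l+1}\,\theta_{l,z}.\tag{7}$$

Differentiating (7) and summing the resulting geometric series over levels gives

$$\sum_z|\partial^\beta\pi_{l,z}|\le C\delta_l^{-|\beta|}\qquad(|\beta|\le n),\tag{8}$$

the case $\beta=0$ being already known.

**Step 3: gluing.** Let $W_l=\sum_z\pi_{l,z}G_z^{\delta_l}$. By (7), $W_{l+1}-W_l=U_l+U_l'$, where

$$U_l=\sum_z\pi_{l+1,z}\big(G_z^{\delta_{l+1}}-G_z^{\delta_l}\big),\qquad U_l'=\sum_{z\ne z'}\theta_{l+1,z}\,\theta_{l,z'}\,(G_z-G_{z'})^{\delta_l}.$$

The differences in $U_l$ have frequencies of size about $1/\delta_l$. The product rule, (8) and pointwise Cauchy–Schwarz give

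$$|U_l|_{\delta_l}^2\le C\sum_z\|G_z^{\delta_{l+1}}-G_z^{\delta_l}\|^2,\qquad|W_0|_1^2\le C\sum_z\|G_z^{\delta_0}\|^2.$$

The frequency bands are disjoint, so these bounds sum to at most $C\sum_z\|G_z\|^2\le C|Z|$.

A nonzero term of $U_l'$ has distinct $z,z'\in Z_{l+1}$ with $|z-z'|\le6\delta_l$. Let $n_l$ be the number of such pairs. By (6) and Lemma 2, each term has $|\cdot|_{\delta_l}$-norm at most $C$. Bounded overlap gives $|U_l'|_{\delta_l}^2\le Cn_l$.

For $l\ge3$, the two points of a pair cannot both belong to $Z_{l-3}$. So for every $l$, one of them first enters the sequence $(Z_j)$ at a level between $l-2$ and $l+1$. Charge the pair to that point. Each point is charged at no more than four levels, and at most $C$ times per level by packing. Thus $\sum_ln_l\le C|Z|$.

By Lemma 1, $W_l$ converges in $\mathcal H$ to a function $W$ with $\|W\|^2\le C|Z|$. For $x\in S$, we have $|W_l(x)|\le\max_z|G_z^{\delta_l}(x)|\to0$. For $z\in Z$ and large $l$, we have $\pi_{l,z}(z)=1$, so $W_l(z)=G_z^{\delta_l}(z)\to F(z)$. ∎

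## Appendix C. Proofs Leading to Theorems 2 and 3

We weigh the gain from insertion against the loss from deletion, following the plan of Shalev-Shwartz et al. (2010). Theorem 1 takes the place of their conditioning assumption on the weights.

For a finite set $E$ and $x\in E$, let $u_x$ be a unit vector in $\mathcal H_E$ that vanishes on $E\setminus\{x\}$.

**Lemma 3.** *For $h\in\mathcal H$ and $t>0$, at most $\Gamma b^2\|h\|^2/t^2$ points $x\in E$ satisfy $|\langle h,u_x\rangle|\ge t$.*

**Proof.** Let $Z$ be the set of these points, assumed nonempty, and let $S=E\setminus Z$. Put $F=\sum_{x\in Z}\operatorname{sign}(\langle h,u_x\rangle)\,u_x$. Then $\|P_EF\|=\|F\|\ge t|Z|/\|h\|$. For $T\subseteq Z$, the projection $P_{S\cup T}$ annihilates each $u_x$ with $x\in Z\setminus T$, so $\|P_{S\cup T}F\|\le|T|$. Theorem 1 gives $t^2|Z|^2/\|h\|^2\le\Gamma|Z|b^2$. ∎

**Lemma 4 (Cheap deletion).** *Let $|S|>M\ge18\Gamma b^2k$ and $u\in\mathcal H_S$. Let $g\in\mathcal H_Z$ with $|Z|\le k$. Then some $x\in S$ satisfies*

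$$\|u-P_{S\setminus\{x\}}u\|^2\le\frac{8\Gamma b^2}{M}\|u-g\|^2.$$

**Proof.** Form the vectors $u_x$ for $E=S\cup Z$. Let $\mathcal V$ be the orthogonal complement of $\mathcal H_S$ in $\mathcal H_E$, so that $\dim\mathcal V\le k$. Call $x\in S$ *exposed* if $\|P_Su_x\|<1/2$.

Let $h$ be a standard Gaussian vector in $\mathcal V$. For exposed $x$, the variable $\langle h,u_x\rangle$ has variance above $3/4$, so its modulus is at least $1/2$ with probability above $1/2$. Taking expectations in Lemma 3 shows that at most $8\Gamma b^2k$ points are exposed.

More than $M/2$ points of $S$ are therefore neither exposed nor in $Z$. By Lemma 3, one of them has

$$|\langle u-g,u_x\rangle|^2\le\frac{2\Gamma b^2}{M}\|u-g\|^2.$$

For this point, $\langle g,u_x\rangle=0$. Moreover, $P_Su_x$ spans the orthogonal complement of $\mathcal H_{S\setminus\{x\}}$ in $\mathcal H_S$. Hence

$$\|u-P_{S\setminus\{x\}}u\|=\frac{|\langle u,u_x\rangle|}{\|P_Su_x\|}\le2|\langle u-g,u_x\rangle|.\qquad∎$$

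**Lemma 5 (Descent).** *Run Swap with the budget (4) and $v=\nabla R(f)+e$.*

*(a) Its output satisfies $R(u)\le R(f)-\frac{3L}8V(T)+4\|e\|^2/L$.*

*(b) Let $g\in\mathcal H_Z$ with $1\le|Z|\le k$. There is $T_0\subseteq Z$ with $|T_0|\le b$ such that every block $T\supseteq T_0$ of at most $b$ points satisfies*

$$\frac{3L}8V(T)\ge\rho\,\big(R(f)-R(g)\big)-\frac{\|e\|^2}{L}.$$

**Proof.** Write $a=\|h-f\|^2$ and $d=\|h-u\|^2$, so that $V(T)=a-2d$.

(a) Put $\tilde f=f-v/L$. Both $f$ and $u$ lie in $\mathcal H_{S\cup T}$, so

$$\langle v,u-f\rangle+\frac L2\|u-f\|^2=\frac L2\big(\|u-\tilde f\|^2-\|f-\tilde f\|^2\big)=\frac L2(d-a).$$

Also,

$$\|e\|\,\|u-f\|\le\|e\|(\sqrt a+\sqrt d)\le\frac L8(a+d)+\frac{4\|e\|^2}L.$$

The upper bound in (2) now gives $R(u)-R(f)\le-\frac{3L}8a+\frac{5L}8d+4\|e\|^2/L$. This implies (a).

(b) Put $r=\|f-g\|$, $\Delta=R(f)-R(g)$ and $\eta=\|P_{S\cup Z}\nabla R(f)\|$. Strong convexity gives

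$$\Delta+\frac{\lambda r^2}2\le\eta r\le\frac{\eta^2}\lambda+\frac{\lambda r^2}4,$$

so $\eta^2\ge\lambda\Delta+\lambda^2r^2/4$. Let $T_0$ attain the maximum in (3) for $F=v$. For $T\supseteq T_0$,

$$L^2a=\|P_{S\cup T}v\|^2\ge\frac{\|P_{S\cup Z}v\|^2}{\Gamma k}\ge\frac{\eta^2/2-\|e\|^2}{\Gamma k}.$$

Consequently,

$$\frac L4a\ge\rho\Delta+\frac{\lambda^2r^2}{32L\Gamma k}-\frac{\|e\|^2}L.\tag{9}$$

Swap makes at most $b$ deletions. Their increments are orthogonal, so their squared norms sum to $d$. Every intermediate function is therefore within $r+\sqrt a+\sqrt d$ of $g$. Set

$$\tau=\frac{8\Gamma b^3}M\le\frac{\lambda^2}{96L^2\Gamma k}\le\frac1{96}.$$

Lemma 4 yields $d\le3\tau(r^2+a+d)$, and so $d\le4\tau(r^2+a)$. Thus

$$\frac{3L}8V(T)\ge\frac L4a-3L\tau r^2.$$

Substitute (9). Its middle term is at least $3L\tau r^2$, which proves (b). ∎

### C.1 Proof of Theorem 2

Apply Lemma 5 with $e=0$ and with $g$ attaining (1). Whether or not the best swap is accepted,

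$$R(f_{t+1})\le R(f_t)-\frac{3L}8\max_TV(T)\le R(f_t)-\rho\big(R(f_t)-R_k(X)\big).$$

Iterating proves the claim. The bound on the model order holds by construction. ∎

### C.2 Proof of Theorem 3

Let $\mathcal F_t$ be the history before round $t$, and let $e_t=v_t-\nabla R(f_t)$. Independence gives $\mathbb E[\|e_t\|^2\mid\mathcal F_t]\le C_\ell^2/B_t$.

Condition on $\mathcal F_t$ and $v_t$. The block $T_t$ still consists of $b$ independent inputs. It has the same law as a block formed by drawing a pool $X$ of $N$ independent inputs and selecting $b$ of the $N$ indices uniformly. Apply Lemma 5(b) to a function attaining $R_k(X)$. Given the pool, the selected block contains $T_0$ with probability at least $N^{-b}$. Writing $y_+=\max(y,0)$ and using Jensen's inequality, we obtain

$$\frac{3L}8\,\mathbb E\big[V(T_t)_+\mid\mathcal F_t,v_t\big]\ge\rho N^{-b}\big(R(f_t)-R_{k,N}\big)_+-\frac{\|e_t\|^2}L.$$

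Lemma 5(a) and the acceptance rule then give

$$\mathbb E[R(f_{t+1})\mid\mathcal F_t]\le R(f_t)-\rho N^{-b}\big(R(f_t)-R_{k,N}\big)_++\frac{5C_\ell^2}{LB_t}.\tag{10}$$

For constant $B_t$, drop the positive part, take expectations and iterate. This proves the first claim.

If $\sum_t1/B_t<\infty$, apply the almost-supermartingale theorem of Robbins and Siegmund (1971) to $R(f_t)-\min R$. By (10), almost surely $R(f_t)$ converges and $\sum_t(R(f_t)-R_{k,N})_+<\infty$. The limit is therefore at most $R_{k,N}$ for every $N$.

Finally, let $g$ be a $k$-term expansion centered in the support. An infinite sample almost surely comes arbitrarily close to each center of $g$. Since $\min R\le R_k(X)\le R(0)$, continuity and bounded convergence give $\lim_NR_{k,N}\le R(g)$. ∎

## Appendix D. Proofs Leading to Theorem 4

Let $\Lambda$ be a linear functional on the polynomials of degree at most $q$. Define $\mu(\Lambda)$ as the least number of points of $X$ whose evaluation functionals have $\Lambda$ in their span. A set $X'\subseteq X$ has this property exactly when $\Lambda$ annihilates every polynomial of degree at most $q$ that vanishes on $X'$.

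Smooth kernels are known to behave like polynomials on shrinking point sets (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021). We need a version of this fact with bounds on the precision.

**Lemma 6.** *Let $\kappa$ be analytic. Let $X$ consist of $N>q$ rational points, and let $\Lambda(P)=\sum_{x\in X}c^\circ_xP(x)$ with rational $c^\circ$. One can compute rational $\delta,\epsilon>0$ in polynomial time such that $f^\circ=\sum_xc^\circ_x\kappa(\delta x,\cdot)$, with candidate set $\delta X$, satisfies*

$$\operatorname{err}_j(f^\circ)\le\epsilon\ \text{ if }\mu(\Lambda)\le j,\qquad\operatorname{err}_j(f^\circ)>2^N\epsilon\ \text{ if }\mu(\Lambda)>j.$$

**Proof.** Here $K$ denotes factors of the form $2^{\operatorname{poly}(\text{input length})}$ that do not depend on $\delta\le1$. For $c\in\mathbb R^X$, put

$$m_\beta(c)=\sum_xc_xx^\beta,\qquad[c]=\max_{|\beta|<N}\delta^{|\beta|}|m_\beta(c)|.$$

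The Lagrange polynomials $y\mapsto\prod_{x'\ne x}\langle y-x',x-x'\rangle/|x-x'|^2$ have degree below $N$ and coefficients bounded by $K$. They recover each $c_x$ from the moments, so $\|c\|_1\le K\delta^{1-N}[c]$. Taylor's theorem then gives

$$\sum_xc_xe^{i\delta x\cdot\xi}=\sum_{|\beta|<N}\frac{(i\delta)^{|\beta|}m_\beta(c)}{\beta!}\,\xi^\beta+r(\xi),\qquad|r(\xi)|\le K\delta\,[c]\,|\xi|^N.$$

The norm of the left side in $L^2(\hat\kappa)$ equals $\|\sum_xc_x\kappa(\delta x,\cdot)\|$. It is at most $K[c]$, by the exponential moment of $\hat\kappa$.

For a lower bound, restrict to a fixed cube on which $\hat\kappa$ is bounded below. Expansion in Legendre polynomials shows that the polynomial part has $L^2$ norm at least $[c]/K$ there. For $\delta\le1/K$, with $K$ large enough, the remainder is less than half as large. Thus

$$[c]/K\le\Big\|\sum_xc_x\kappa(\delta x,\cdot)\Big\|\le K[c].\tag{11}$$

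If $\mu(\Lambda)\le j$, Cramer's rule gives a $j$-sparse vector $c$, with entries bounded by $K$, whose moments match those of $c^\circ$ through degree $q$. Then $[c^\circ-c]\le K\delta^{q+1}$.

If $\mu(\Lambda)>j$, the moment vector of $c^\circ$ through degree $q$ lies outside the span of those of any $j$ points. Its squared distance from that span is a nonzero ratio of rational Gram determinants of polynomial bit length. So $[c^\circ-c]\ge\delta^q/K$ for every $j$-sparse $c$.

By (11), for a sufficiently large $K$, the error is at most $K\delta^{q+1}$ in the first case and at least $\delta^q/K$ in the second. Take $\delta=2^{-N-1}K^{-2}$ and $\epsilon=K\delta^{q+1}$. ∎

It remains to show that $\mu(\Lambda)$ is hard to approximate. In both reductions below, $c^\circ$ is found by solving a linear system. If that system has no solution, the source instance is negative. Higher dimensions follow by placing the points in a coordinate subspace.

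### D.1 Proof of Theorem 4(i)

We use the following result (Raz and Safra, 1997). For some $c>0$, it is NP-hard to distinguish set cover instances of size $n$ that have a cover by $h$ sets from those in which every cover uses more than $ch\log n$ sets.

Let the universe be $\{1,\dots,d-1\}$, and let $A_1,\dots,A_J$ be distinct subsets of it. Define monic polynomials of degree $d$ by

$$\psi_j(x)=x^{d-|A_j|}\prod_{i\in A_j}(x-i).$$

The curve $y=\psi_j(x)$ passes through $o_i=(i,0)$ exactly when $i\in A_j$. Set $q=4(J+1)d$. On curve $j$, choose a set $X_j$ of $dq+1$ points with integer abscissas at least $d$, none of them lying on another curve. Two curves share fewer than $d$ points, so polynomially large abscissas suffice. Let

$$X=\bigcup_jX_j,\qquad\Lambda(P)=\sum_iP(o_i).$$

*Small covers give sparse representations.* If $\deg P\le q$, then $P(x,\psi_j(x))$ has degree at most $dq$. So if $P$ vanishes on $X_j$, it vanishes on the whole curve. A cover by $h$ sets therefore gives $\mu(\Lambda)\le h(dq+1)$.

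*Sparse representations give small covers.* Suppose the evaluations at $X'\subseteq X$ span $\Lambda$. Call $j$ *heavy* if $|X'\cap X_j|\ge dq/2$, and *light* otherwise. Assume that some element $i$ lies in no heavy set. Consider

$$P_0=1-(x-i)\sum_{j\text{ light}}r_j(x,y)\prod_{j'\ne j}\big(y-\psi_{j'}(x)\big).$$

On a light set $X_j$, only summand $j$ survives, and the factor multiplying $r_j$ is nonzero. The monomials $x^ay^e$ with $a<d$ and $e<q/2$ restrict on curve $j$ to monic polynomials of every degree below $dq/2$. We can therefore choose each $r_j$, of degree at most $d+q/2$, so that $P_0$ vanishes on $X'\cap X_j$.

The polynomial

$$P=P_0\prod_{j\text{ heavy}}\big(y-\psi_j(x)\big)\prod_{i'\ne i}(x-i')$$

has degree at most $q/2+(2J+2)d=q$ and vanishes on $X'$. But $\Lambda(P)=P(o_i)\ne0$, a contradiction.

The heavy sets thus form a cover. In a negative instance, $\mu(\Lambda)>(ch\log n)\,dq/2$. Since $N=J(dq+1)$ is polynomial in $n$, Lemma 6 with $k=h(dq+1)$ proves (i). ∎

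### D.2 Proof of Theorem 4(ii)

**Step 1: a linear system.** This step follows Arora et al. (1997). A label cover instance consists of a bipartite graph with edge set $\mathcal E$ and no isolated vertices, a finite alphabet, and a map $\pi_e$ on the alphabet for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

Fix $0<\gamma'<\gamma$, and put $g=2^{(\log n)^{1-\gamma'}}$ for instances of size $n$. By the PCP theorem and parallel repetition (Raz, 1998), no polynomial-time algorithm distinguishes satisfiable instances from those in which at most a $1/g$ fraction of the edges can be satisfied, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

For every edge $e=(u,v)$ and all labels $a,c$, impose

$$\sum_{a'}w_{e,a'}=1,\qquad w_{e,a}=w_{u,a},\qquad\sum_{a':\,\pi_e(a')=c}w_{e,a'}=w_{v,c}.$$

Write this system as $Aw=r$. A satisfying labeling gives a solution whose active columns contain $5|\mathcal E|$ nonzero entries of $A$ in total.

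Conversely, given a real solution, label each vertex uniformly at random from the support of its vector, which is nonempty. Each label in the support of $w_v$ has a preimage in that of $w_u$. So $e$ is satisfied with probability at least $1/|\operatorname{supp}w_e|$. By convexity, every solution of a negative instance has at least $g|\mathcal E|$ nonzero coordinates.

**Step 2: an arrangement of lines.** Give each row and each column of $A$ its own line $\{(t,i,it):t\in\mathbb R\}$, using distinct integers $i$. These lines are pairwise skew, that is, not coplanar. For each $A_{ij}\ne0$, add a *connector* line through a point $u_{ij}$ of row line $i$ and a point $v_{ij}$ of column line $j$. Call these points *nodes*.

Choose the connectors successively, each skew to all lines other than the two it joins. This is possible because coplanarity with a third line is the vanishing of a determinant that is affine in each of the two node parameters. The determinant is not identically zero. In homogeneous coordinates, the two joined lines are complementary planes in $\mathbb R^4$. Their images in the quotient by the third plane are both nonzero and together span it, so they contain an independent pair. A polynomial-size integer grid therefore contains a valid choice of parameters.

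Let $n_0$ be the number of lines, and put $q=2n_0$. Lines meet only at nodes, and each node lies on exactly two of them.

*Extension property.* Polynomials of degree at most $q$ on the individual lines that agree at the nodes are restrictions of a single polynomial of degree at most $q$ on $\mathbb R^3$.

To prove this, suppose the first $j-1$ lines are matched. The discrepancy on line $j$ vanishes at the nodes it shares with them. Consider the affine functions that vanish on one earlier line. Their restrictions to line $j$ are all affine functions if the two lines are skew, and all affine functions vanishing at the common node otherwise. Multiply one such factor per earlier line by an arbitrary polynomial of degree at most $q-j+1$. These products vanish on the earlier lines. On line $j$, they span all polynomials of degree at most $q$ that vanish at the shared nodes. The discrepancy can therefore be corrected.

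**Step 3: the points.** We place a *bundle* of rational points on each line, avoiding the nodes. The set $X$ is the union of the bundles.

- On row line $i$, mark a rational point $o_i$ that is not a node, and take $q$ other points as the bundle. Let $\psi_i$ be the polynomial of degree $q$ on this line that vanishes on the bundle and equals one at $o_i$.
- On column line $j$, which has $d_j\ge1$ nodes, take $q+2-d_j$ points. The evaluations at these points and the nodes obey exactly one linear relation in degree $q$, up to scale. Its coefficients are nonzero and can be taken rational. Let $\alpha_{ij}$ be the coefficient at $v_{ij}$.
- On connector $ij$, take $q$ points whose vanishing polynomial $\psi_{ij}$ satisfies
$$\alpha_{ij}\,\psi_i(u_{ij})\,\frac{\psi_{ij}(v_{ij})}{\psi_{ij}(u_{ij})}=A_{ij}.\tag{12}$$

To arrange (12), parametrize the connector with $v_{ij}$ at $0$ and $u_{ij}$ at $1$. A bundle point $t$ contributes the factor $t/(t-1)$ to the ratio, and this map is a bijection of $\mathbb Q\setminus\{0,1\}$. Choose $q-1$ distinct integer factors greater than both one and the modulus of the required ratio. The remaining factor then has modulus in $(0,1)$, so all $q$ points are distinct.

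Finally, let $\Lambda(P)=\sum_ir_iP(o_i)$. The construction has polynomial bit length.

**Step 4: sparse solutions give sparse representations.** Let $w$ come from a satisfying labeling. Take the bundles of its active columns, of their connectors, and of the rows that these connectors meet. This uses at most $15|\mathcal E|(q+1)$ points.

Suppose $P$ has degree at most $q$ and vanishes on these points. Put $y_i=P(o_i)$. Then $P=y_i\psi_i$ on each selected row line, and $P$ is a multiple of $\psi_{ij}$ on each selected connector. By (12), $\alpha_{ij}P(v_{ij})=A_{ij}y_i$. The relation on each active column now gives $\sum_iA_{ij}y_i=0$. Hence $\Lambda(P)=y^\top Aw=0$, and so

$$\mu(\Lambda)\le15|\mathcal E|(q+1).$$

**Step 5: sparse representations give sparse solutions.** Suppose the evaluations at $X'\subseteq X$ span $\Lambda$. Let $\mathcal J$ be the set of columns whose whole bundle lies in $X'$. We claim that these columns of $A$ span $r$.

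Otherwise there is $y$ with $y^\top r=1$ and $\sum_iA_{ij}y_i=0$ for all $j\in\mathcal J$. Prescribe $y_i\psi_i$ on row line $i$. On connector $ij$, prescribe the multiple of $\psi_{ij}$ that agrees with it at $u_{ij}$. By (12), its value at $v_{ij}$ is $A_{ij}y_i/\alpha_{ij}$.

On column line $j$, choose a polynomial of degree at most $q$ that takes these node values and vanishes at the points of $X'$ on that line. If $j\notin\mathcal J$, there are at most $q+1$ conditions, so it exists. If $j\in\mathcal J$, there are $q+2$ conditions. Their one compatibility requirement is $\sum_iA_{ij}y_i=0$, which holds.

The extension property gives $P$ of degree at most $q$ that vanishes on $X'$ and has $\Lambda(P)=y^\top r=1$. This contradiction proves the claim.

In a negative instance, therefore, $|\mathcal J|\ge g|\mathcal E|$. Each column bundle has more than $q/2$ points, so $\mu(\Lambda)>g|\mathcal E|q/2$. This exceeds the bound of Step 4 by a factor of at least $g/60$. Since $N$ is polynomial in $n$ and $\gamma'<\gamma$, Lemma 6 with $k=15|\mathcal E|(q+1)$ proves (ii). ∎
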